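\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}

\begin{document}

\title{A Counting Proof of the Convergence Rate \\of Asynchronous Gossip Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many outlier-resistant statistics are built from ranks, and \textit{Asynchronous} \textsc{GoRank} lets the nodes of a network estimate their ranks without a shared clock. Van Elst, Colin and Cl\'emen\c{c}on proved that its expected absolute error after $t$ iterations is $\mathcal{O}(1/\sqrt{ct})\cdot\sigma_n(r_k)$, where $c$ is a spectral gap and $\sigma_n(r_k)$ is an explicit function of the true rank. We give a short, self-contained proof of this theorem. Instead of expanding the estimate, we count how often a node has used each observation. Swaps only permute these counts, so a one-step recursion controls their spread. The argument also bounds the root mean square error, and it replaces an implicit constant of order at least $\sqrt{n}$ by $3$.
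\end{abstract}

\section{Introduction}

In sensor and peer-to-peer networks, statistics must often be computed through exchanges between neighbors alone. Gossip algorithms do this well for averages \cite{kempe,boyd}, but a single faulty measurement can ruin an average. Trimmed means and rank tests are far less fragile. To use them, each node must learn where its observation stands in the whole sample.

The \textsc{GoRank} algorithm of van Elst, Colin and Cl\'emen\c{c}on \cite{robust} solves this problem by circulating copies of the observations through random swaps. The swapping mechanism comes from gossip estimation of $U$-statistics \cite{pelckmans,gosta}, for which bias and variance bounds are given in \cite{pairwise}. The analysis in \cite{robust} assumes that all nodes update at every iteration. The asynchronous case, where a node updates only when it communicates, is the main theorem of a later paper by the same authors \cite[Theorem~1]{async}. That theorem is our subject, and we know of no proof of it other than theirs.

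Asynchrony raises two difficulties: the updates of a node are correlated with the swaps, and their number is random. In \cite{async}, the reciprocal of this number is expanded to second order, which leaves three terms, each with its own lemma. Bounding them takes a double sum over products of random permutation matrices, the Laplacian of an auxiliary star graph, and the fourth moment of the binomial law. Our proof uses none of these. Its features are the following:

\noindent $\bullet$ It removes the data at the outset. The error is at most $\sigma_n(r_k)$ times the distance from uniformity of the frequencies with which node $k$ has used the observations. \\
\noindent $\bullet$ It bounds this distance using a single recursion for the counts. Each of the two difficulties above costs one triangle inequality. \\
\noindent $\bullet$ It gives a stronger conclusion: a mean square bound with an absolute constant, for every $t\geq 1$ and arbitrary positive edge probabilities. Tied data and bipartite graphs are covered as well.

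The tools have precedents. Kempe, Dobra and Gehrke \cite{kempe} analyze Push-Sum through weight vectors that do not depend on the data. Quadratic potentials and spectral contraction are standard in gossip averaging \cite{boyd} and load balancing \cite{alistarh}. Huang and Li \cite{huang} bound the mean square Euclidean error of the empirical transition frequencies of a Markov chain. Our treatment of the random denominator is the usual one for self-normalized importance sampling, see \textit{e.g.} \cite{agapiou}. What we add is the choice of a count vector that moves with the swaps. No result of these works, or of \cite{async}, is used in the proof.

Section II fixes the model. Section III states the theorem and derives it from one lemma. Section IV concludes, and Section V contains the remaining proofs.

\section{Preliminaries}

We recall the communication model and the estimation problem of \cite{async}.

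\paragraph{Notation} Vectors and matrices are in boldface, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf{e}_1,\dots,\mathbf{e}_n$ for the standard basis of $\mathbb{R}^n$, $\one$ for the all-ones vector, $\mathbf{I}_n$ for the identity matrix, and $\mathbb{I}_{\mathcal A}$ for the indicator of an event $\mathcal A$. For an edge $e=\{i,j\}$, let $\mathbf{L}_e=(\mathbf{e}_i-\mathbf{e}_j)(\mathbf{e}_i-\mathbf{e}_j)^\top$. The matrix $\mathbf{I}_n-\mathbf{L}_e$ exchanges coordinates $i$ and $j$.

\paragraph{Setup} The network is a connected simple graph $\mathcal{G}=([n],E)$ with $n\geq 3$. This includes all the connected non-bipartite graphs considered in \cite{async}. At iterations $t=1,2,\dots$, edges $e(t)$ are drawn independently from a distribution $(p_e)_{e\in E}$ with all $p_e>0$. For example, if a uniformly chosen node calls a uniformly chosen neighbor, then $p_{\{i,j\}}=(1/d_i+1/d_j)/n$, where $d_i$ is the degree of $i$. Put
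\[
\mathbf{L}=\sum_{e\in E}p_e\mathbf{L}_e,\qquad p_k=\sum_{e\ni k}p_e .
\]
Thus $p_k$ is the probability that node $k$ is active at a given iteration. The matrix $\mathbf{L}$, called $\mathbf{L}(P)$ in \cite{async}, is positive semidefinite. Since $\mathcal G$ is connected, its kernel is spanned by $\one$. Its second smallest eigenvalue is denoted by $c>0$.

\paragraph{Decentralized Estimation of Ranks} Node $k$ holds a fixed real number $X_k$. These numbers are distinct, except where ties are discussed. The node seeks its rank
\[
r_k=1+nr'_k,\qquad r'_k=\frac1n\sum_{l=1}^n\mathbb{I}_{\{X_k>X_l\}} .
\]
All expectations are over the edge draws.

\section{Asynchronous Ranking by Counting}

This section recalls the algorithm, states its convergence rate, and proves it.

In \cref{alg:gorank}, each node $l$ stores an auxiliary observation $Y_l$, which we call a \emph{token}. An active node compares its own observation with its token, updates the average of all its comparisons, and then trades tokens with its partner. We write $R_k(t)$, $R'_k(t)$, $C_k(t)$ and $Y_k(t)$ for the values after $t$ iterations. In \cite{async} the counter starts at $1$ and is increased after the update, which gives the same estimates.

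\begin{algorithm}[htbp]
\caption{Asynchronous GoRank \cite{robust,async}}
\label{alg:gorank}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $(Y_k,C_k,R'_k,R_k)\gets(X_k,0,0,1)$ for all $k$.
\FOR{$t=1,2,\ldots$}
\STATE Sample the edge $e(t)=\{i,j\}$.
\FOR{$k\in\{i,j\}$}
\STATE $C_k\gets C_k+1$.
\STATE $R'_k\gets R'_k+(\mathbb{I}_{\{X_k>Y_k\}}-R'_k)/C_k$.
\STATE $R_k\gets 1+nR'_k$.
\ENDFOR
\STATE Exchange the tokens $Y_i$ and $Y_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following statement contains \cite[Theorem~1]{async}.

\begin{theorem}[Error of Asynchronous \textsc{GoRank}]
\label{thm:main}
For every $k\in[n]$ and every $t\geq1$,
\[
\E|R_k(t)-r_k|\leq\sqrt{\E\big[(R_k(t)-r_k)^2\big]}\leq\frac{3}{\sqrt{ct}}\cdot\sigma_n(r_k),
\]
where $\sigma_n(r_k)=n^{3/2}\sqrt{r'_k(1-r'_k)}$ and $r'_k=(r_k-1)/n$.
\end{theorem}

To prove it, fix $k$ and abbreviate $p=p_k$ and $C(t)=C_k(t)$. Let each token carry a \emph{tally}: the number of comparisons that node $k$ has made with it. Let $N_l(t)$ be the tally of the token located at node $l$ after $t$ iterations. The tallies sum to $C(t)$, so $\mathbf{q}(t)=\mathbf{N}(t)/C(t)$ is a probability vector. When $C(t)=0$, set $\mathbf{q}(t)=\mathbf{e}_k$. The centered frequencies and centered tallies are
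\[
\mathbf{x}(t)=\mathbf{q}(t)-\one/n,\qquad \mathbf{z}(t)=C(t)\,\mathbf{x}(t).
\]
Note that $\|\mathbf{x}(t)\|^2=\|\mathbf{q}(t)\|^2-1/n\leq1$.

Let $y_l(t)=\mathbb{I}_{\{X_k>Y_l(t)\}}$. Grouping the comparisons of node $k$ by token gives
\begin{equation}
\label{eq:repr}
R'_k(t)=\mathbf{q}(t)^\top\mathbf{y}(t).
\end{equation}
This also holds when $C(t)=0$, since node $k$ then still has its own token and both sides vanish. The tokens are a permutation of the data, so exactly $nr'_k$ entries of $\mathbf{y}(t)$ equal $1$. Hence $R'_k(t)-r'_k=\mathbf{x}(t)^\top(\mathbf{y}(t)-r'_k\one)$ and $n\|\mathbf{y}(t)-r'_k\one\|=\sigma_n(r_k)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
|R_k(t)-r_k|\leq\|\mathbf{x}(t)\|\cdot\sigma_n(r_k).
\end{equation}
The data play no further role. All we need is that the tallies stay balanced, which is proved in the technical appendix.

\begin{lemma}
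\label{lem:tally}
For every $t\geq0$, we have $\E\|\mathbf{z}(t)\|^2\leq 3p^2t/c$.
\end{lemma}

Since $pt\,\mathbf{x}(t)=\mathbf{z}(t)+(pt-C(t))\,\mathbf{x}(t)$ and $\|\mathbf{x}(t)\|\leq1$,
\begin{equation}
\label{eq:ratio}
pt\,\|\mathbf{x}(t)\|\leq\|\mathbf{z}(t)\|+|C(t)-pt| .
\end{equation}
The counter $C(t)$ is binomial, with mean $pt$ and variance at most $pt$. Squaring \cref{eq:ratio} and using $(a+b)^2\leq2a^2+2b^2$, we obtain
\begin{equation}
\label{eq:freq}
\E\|\mathbf{x}(t)\|^2\leq\frac{6}{ct}+\frac{2}{pt}\leq\frac{9}{ct},
\end{equation}
because $p\geq2c/3$ by \cref{lem:spec}(b). \Cref{eq:cs,eq:freq} give the second inequality of \cref{thm:main}. The first is Jensen's inequality. \hfill$\square$

\begin{remark}
\Cref{lem:tally} takes the place of the second-moment computation in \cite[Lemma~1]{async}, and implies the estimate obtained there up to an absolute constant. \Cref{eq:ratio} takes the place of the Taylor expansion and of \cite[Lemmas~2 and~3]{async}. Those three lemmas use $p_k\geq1/n$ and leave a factor of at least $\sqrt{2n}$ inside the $\mathcal{O}(\cdot)$. Neither appears here.
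\end{remark}

\begin{remark}
\label{rem:ties}
For tied data, \cite{async} uses mid-ranks. The comparison $\mathbb{I}_{\{a>b\}}$ becomes $v(a,b)=\mathbb{I}_{\{a>b\}}+\frac12\mathbb{I}_{\{a=b\}}$, and the offset $1$ in $r_k$ and $R_k$ becomes $\frac12$. Let $\mathbf{v}_k=(v(X_k,X_l))_{l\in[n]}$. If $R'_k$ starts at $v(X_k,X_k)=\frac12$, then \cref{eq:repr} still holds, and the same proof gives \cref{thm:main} with $n\|\mathbf{v}_k-r'_k\one\|$ in place of $\sigma_n(r_k)$. Starting at $0$ only changes $3$ to $\sqrt{21}$, provided the data are not all equal; see \cref{sec:ties}.
\end{remark}

\section{Conclusion}

\textit{Asynchronous} \textsc{GoRank} converges because each node uses all the tokens about equally often. Measuring this directly gives a short proof of the rate in \cite{async}, with an absolute constant, and explains $\sigma_n(r_k)$ as the data-dependent factor in one Cauchy--Schwarz inequality. Since \cref{eq:freq} does not involve the observations, it also applies when a node averages any other fixed function of the tokens it receives.

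\section{Technical Appendix}

We record two elementary facts about $\mathbf{L}$, prove \cref{lem:tally}, and complete \cref{rem:ties}. Throughout, $\mathbf{u}=\mathbf{e}_k-\one/n$. This vector is orthogonal to $\one$, and $\|\mathbf{u}\|^2=1-1/n\in[2/3,1]$.

\subsection{Preliminary Results}

\begin{lemma}
\label{lem:spec}
(a) We have $c\leq1$, and $\|(\mathbf{I}_n-\mathbf{L})\mathbf{w}\|\leq(1-c)\|\mathbf{w}\|$ for all $\mathbf{w}\perp\one$.
(b) We have $p\geq c\|\mathbf{u}\|^2\geq2c/3$.
\end{lemma}

\begin{proof}
(a) On $\one^\perp$, the symmetric matrix $\mathbf{L}$ has $n-1\geq2$ eigenvalues. Each is at least $c$, and their sum is $\operatorname{tr}\mathbf{L}=2$. They therefore all lie in $[c,2-c]$.
(b) Since $\mathbf{L}\one=\mathbf{0}$ and $\mathbf{u}\perp\one$, we have $p=\mathbf{e}_k^\top\mathbf{L}\mathbf{e}_k=\mathbf{u}^\top\mathbf{L}\mathbf{u}\geq c\|\mathbf{u}\|^2$.
\end{proof}

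\subsection{Proof of \cref{lem:tally}}

\begin{proof}
Let $\delta(t)=\mathbb{I}_{\{k\in e(t)\}}$ and $\mathbf{W}(t)=\mathbf{I}_n-\mathbf{L}_{e(t)}$. At iteration $t$, the tally at node $k$ increases by $\delta(t)$, and then $\mathbf{W}(t)$ permutes the tallies. As $\mathbf{z}(t)=\mathbf{N}(t)-C(t)\one/n$, this reads
\begin{equation}
\label{eq:rec}
\mathbf{z}(t)=\mathbf{W}(t)\big(\mathbf{z}(t-1)+\delta(t)\mathbf{u}\big),\qquad\mathbf{z}(0)=\mathbf{0}.
\end{equation}
The matrix $\mathbf{W}(t)$ preserves norms, and the pair $(\delta(t),\mathbf{W}(t))$ is independent of $\mathbf{z}(t-1)$.

First take expectations in \cref{eq:rec}. The vector $\mathbf{m}(t)=\E[\mathbf{z}(t)]$ is orthogonal to $\one$ and satisfies
\[
\mathbf{m}(t)=(\mathbf{I}_n-\mathbf{L})\,\mathbf{m}(t-1)+\E[\delta(t)\mathbf{W}(t)\mathbf{u}].
\]
The last term has norm at most $\E[\delta(t)]\,\|\mathbf{u}\|\leq p$. So \cref{lem:spec}(a) gives $\|\mathbf{m}(t)\|\leq(1-c)\|\mathbf{m}(t-1)\|+p$, and by induction $\|\mathbf{m}(t)\|\leq p/c$ for all $t$.

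Next take squared norms in \cref{eq:rec}. The swap drops out, leaving
\begin{align*}
\E\|\mathbf{z}(t)\|^2-\E\|\mathbf{z}(t-1)\|^2
&=p\big(2\,\mathbf{u}^\top\mathbf{m}(t-1)+\|\mathbf{u}\|^2\big)\\
&\leq p\,(2p/c+p/c),
\end{align*}
by the bound on $\mathbf{m}$ and \cref{lem:spec}(b). Summing over the iterations proves the lemma.
\end{proof}

\subsection{Proof of the Last Claim of \cref{rem:ties}}
\label{sec:ties}

\begin{proof}
The first update erases the initial value of $R'_k$, so that value matters only on the event $C(t)=0$. There $|R'_k(t)-r'_k|\leq1$. By Chebyshev's inequality, this event has probability at most $1/(pt)\leq3/(2ct)$. If the data are not all equal, two entries of $\mathbf{v}_k$ differ by $\frac12$, so $s^2:=\|\mathbf{v}_k-r'_k\one\|^2\geq\frac18$. Therefore
\[
\E\big[(R'_k(t)-r'_k)^2\big]\leq\frac{9s^2}{ct}+\frac{3}{2ct}\leq\frac{21s^2}{ct}. \qedhere
\]
\end{proof}

If all the data are equal, the estimate is exact from the node's first update onward.

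\end{document}
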